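# State-Dependent Autoregressive Models without Stability: Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-maximum likelihood estimator of the first-order state-dependent autoregressive (SDAR) model. Gobbi and Mulinacci obtained its consistency and asymptotic normality when the conditional mean is a bounded contraction. We extend both conclusions to trending and explosive processes. For persistence functions built from elementary functions, we first bound the cumulative squared error of the fitted mean by $O(\log n)$, without compactness, smoothness or ergodicity. This gives a criterion for strong consistency whose order is optimal. We then prove that, on divergent paths, the studentized estimator is asymptotically standard normal, even when parameters such as unknown exponents enter nonlinearly and converge at different rates. The assumptions are read off the expansion of the persistence function at infinity. For a positive explosive root, our identification condition is necessary for any consistent estimator to exist.

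Mathematics Subject Classification (2020): 62M10, 62F12, 60J05

JEL classification: C13, C22

**Keywords**: Nonlinear time series, explosive autoregression, transience, quasi-maximum likelihood, o-minimality.

## 1 Introduction

This paper concerns the state-dependent autoregressive (SDAR) model
$$Y_t=\alpha+\psi(Y_{t-1};\gamma)Y_{t-1}+\xi_t,\tag{1}$$
in which the *persistence function* $\psi$ is known up to a vector $\gamma$ and the errors are Gaussian. The main theorem of Gobbi and Mulinacci (2020) gives strong consistency and asymptotic normality of the quasi-maximum likelihood (QML) estimator. It requires a compact parameter set, and it requires $y\psi(y;\gamma)$ to be a bounded contraction with bounded parameter derivatives. Unit roots, trends and explosive growth are all excluded.

For ergodic models the theory goes back to Klimko and Nelson (1978) and Tjøstheim (1986). Gobbi and Mulinacci (2022) allow several lags, and Debaly and Zotsa-Ngoufack (2026) give Gaussian approximations under weak dependence. Li et al. (2016) treat Harris recurrent regressors that are independent of the errors. Liu and Li (2019) consider autoregressions that are linear in the parameter, and prove consistency of truncated least squares on paths that do not diverge.

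On divergent paths, results are available for linear models (Anderson, 1959) and for the slopes of threshold models (Pham et al., 1991; Liu et al., 2011). For nonlinear parametrizations, Wu (1981), Lai (1994) and Skouras (2000) give general criteria, which restrict the growth of derivatives or Lipschitz constants along the data. The work closest to ours is that of Lalam and Jacob (2004) and Jacob (2010). They split the conditional mean into an identifiable and a negligible part, as we do, impose conditions on the path, and verify them for particular branching processes.

Our aim is a theory for unstable SDAR models under explicit conditions on $\psi$. We obtain two results which, to our knowledge, are new.

The first is that the cumulative squared error of the fitted mean is $O(\log n)$ almost surely, over arbitrary parameter sets and even for explosive dynamics. For comparison, the bound of Lai and Wei (1982) for linear stochastic regression is the logarithm of the largest eigenvalue of the information matrix, which has order $n$ on an explosive path. The second is strong consistency and asymptotic normality of the global QML estimator under polynomial trends and under explosive roots of either sign.

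Several tools are borrowed.

- The bounds for monotone cones come from shape-restricted regression (Amelunxen et al., 2014; Bellec, 2018).
- Discretizing an adaptive design by means of a bounded conditional density is an idea from smoothed online learning (Haghtalab et al., 2020).
- The complexity bounds come from o-minimal geometry, used in a statistical setting by Nguyen et al. (2026), among others.
- The drift arguments follow Lamperti (1960), and Proposition 2 is a growth estimate of the kind found in Keller et al. (1987).
- Conditioning on an initial stretch of an explosive path is in the spirit of Anderson (1959).

Section 2 states the assumptions and results. Section 3 applies them to the two persistence functions of Gobbi and Mulinacci, and Section 4 describes what remains open. Appendix 1 contains the proofs and Appendix 2 the results on sharpness.

## 2 SDAR models without stability: definitions and theoretical results

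Let $(Y_t)$ satisfy (1) with $Y_0=0$ and $\xi_t$ i.i.d. $N(0,\sigma^2)$, $\sigma>0$. Let $(\mathcal F_t)$ be its natural filtration. The mean parameter $\beta=(\alpha,\gamma)$ ranges over an arbitrary set $B=\mathcal A\times\Gamma\subset\mathbb R^{1+p}$ and has true value $\beta^0$. We put
$$f(y;\beta)=\alpha+y\psi(y;\gamma),\qquad f=f(\cdot;\beta^0),\qquad d_\beta=f(\cdot;\beta)-f .$$
These functions are Borel, and $f$ is assumed bounded on bounded sets. We write $X=(X_0,\dots,X_p)^T=\nabla_\beta f(\cdot;\beta^0)$ if $\beta^0$ is interior and this gradient exists for every $y$. Otherwise we set $X=0$. For a function $h$, let
$$\|h\|_n^2=\sum_{t=0}^{n-1}h(Y_t)^2,\qquad \langle h,\xi\rangle_n=\sum_{t=0}^{n-1}h(Y_t)\xi_{t+1}.$$

A function is *definable* if its graph is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. This covers every finite expression made of arithmetic operations, exponentials, logarithms, absolute values, thresholds and powers with unknown exponents.

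- **b1**. One of the following holds.
  - (i) $\psi$ is the restriction of a definable function on $\mathbb R^{1+p}$, and $|\psi(y;\gamma^0)|$ either stays bounded or tends to infinity as $|y|\to\infty$.
  - (ii) $B$ is compact and $|f(y;\beta)-f(y;\beta')|\le C|\beta-\beta'|$ for all $y,\beta,\beta'$.

We distinguish three divergent regimes. In each of them $\epsilon$ is some positive number.

- **d1** (trend). $f(y)=y+\mu y^\nu+O(y^{\nu-\epsilon})$ as $y\to+\infty$, with $\mu>0$ and $-1<\nu<1$.
- **d2** (explosion). $f(y)=\rho y+O(y^{1-\epsilon})$ as $y\to+\infty$, with $\rho>1$.
- **d3** (alternating explosion). $f(y)=\rho_\pm y+O(|y|^{1-\epsilon})$ as $y\to\pm\infty$, with $\rho_\pm<0$ and $\rho=\sqrt{\rho_+\rho_-}>1$.

Each regime has an escape event $E$, a visited tail $\mathbb T$, a growth rate $x_n$ and a critical exponent $e^*$.

| | $E$ | $\mathbb T$ | $x_n$ | $e^*$ |
|---|---|---|---|---|
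| **d1** | $Y_t\to+\infty$ | $[1,\infty)$ | $n^{1/(1-\nu)}$ | $(\nu-1)/2$ |
| **d2** | $Y_t\to+\infty$ | $[1,\infty)$ | $\rho^n$ | $0$ |
| **d3** | $\lvert Y_t\rvert\to\infty$ | $\mathbb R\setminus(-1,1)$ | $\rho^n$ | $0$ |

Escape to $-\infty$ is covered by passing to $-Y_t$. The next two propositions take the place of stationarity and ergodicity. Both are proved in Appendix 1.

**Proposition 1.** *Under **b1**, almost surely, for all large $n$,*
$$|\langle h,\xi\rangle_n|\le C\sqrt{\log n}\,\big(\|h\|_n+n^{-1}\big)\tag{2}$$
*simultaneously for all $h=d_\beta-v^TX$ with $\beta\in B$ and $|v|\le1$.*

**Proposition 2.** *Under **d1**, **d2** or **d3** we have $\mathbb P(E)>0$, and for some $\kappa>0$ the following hold almost surely on $E$.*

*Under **d1**, $Y_t=((1-\nu)\mu t)^{1/(1-\nu)}(1+O(t^{-\kappa}))$. Under **d2** and **d3**, $Y_t/\rho^t$ has finite nonzero limits along even and along odd times, equal under **d2** and of opposite signs under **d3**. In all cases there are $\mathcal F_m$-measurable variables $\tilde Y_{m,t}$ such that*
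$$\sup_{t\ge m}|Y_t/\tilde Y_{m,t}-1|=O(x_m^{-\kappa}).\tag{3}$$

Maximizing the Gaussian likelihood amounts to minimizing $Q_n(\beta)=\sum_{t=1}^n(Y_t-f(Y_{t-1};\beta))^2$. Since $B$ need not be compact, the QML estimator $\hat\beta_n$ is any measurable choice with $Q_n(\hat\beta_n)\le\inf_BQ_n+1/n$. We set $\hat\sigma_n^2=Q_n(\hat\beta_n)/n$ and
$$\hat G_n=\sum_{t=0}^{n-1}\nabla_\beta f(Y_t;\hat\beta_n)\nabla_\beta f(Y_t;\hat\beta_n)^T,\qquad
Z_n=\frac1{\hat\sigma_n}\begin{pmatrix}\hat G_n^{1/2}(\hat\beta_n-\beta^0)\\ \sqrt{2n}\,(\hat\sigma_n-\sigma)\end{pmatrix},$$
where the square root is the symmetric one.

Two further assumptions concern recurrent processes.

- **b2**. If $\beta_l\in B$ and $f(\cdot;\beta_l)\to f$ Lebesgue almost everywhere, then $\beta_l\to\beta^0$.
- **b3**. The chain has an invariant probability $\pi$ and $\beta^0$ is interior. For $\beta$ in a neighbourhood of $\beta^0$, $|\nabla_\beta f(y;\beta)-X(y)|\le H(y)|\beta-\beta^0|$ with $H\in L^2(\pi)$. The components of $X$ are linearly independent elements of $L^2(\pi)$.

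Three concern divergent processes.

- **b4**. One of **d1**–**d3** holds, $\Gamma$ is compact, and on $\mathbb T\times\Gamma$
$$y\psi(y;\gamma)=P_\gamma(y)+R(y;\gamma),\qquad P_\gamma(y)=\sum_{j=1}^Jc_j^\pm(\gamma)|y|^{e_j(\gamma)},\qquad |R(y;\gamma)|\le \frac C{|y|}.$$
Here $\pm$ is the sign of $y$, and $c_j^\pm$, $e_j$ are continuous real functions.
- **b5**. For each $\gamma\ne\gamma^0$, once equal powers are collected, $P_\gamma-P_{\gamma^0}$ has a nonzero term whose exponent exceeds $e^*$ and differs from $0$.
- **b6**. The point $\beta^0$ is interior. On a ball around $\gamma^0$, each $\psi(y;\cdot)$ is $C^1$, the $c_j^\pm$ and $e_j$ are $C^2$, and $|\nabla_\gamma R|\le C/|y|$ for $y\in\mathbb T$. For each $i=1,\dots,p$ there is $a_i>e^*$ such that, on this ball, $c_j^\pm$ and $e_j$ do not depend on $\gamma_i$ whenever $e_j(\gamma^0)>a_i$. The constant $1$ and the functions
$$\phi_i(y)=\sum_{j:\,e_j(\gamma^0)=a_i}\frac{\partial}{\partial\gamma_i}\Big(c_j^\pm(\gamma)|y|^{e_j(\gamma)}\Big)\Big|_{\gamma=\gamma^0}$$
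are linearly independent on $\mathbb T$.

Thus **b5** is identifiability at infinity, and **b6** asks the leading terms of the gradient to be linearly independent.

**Theorem 1.** *Assume **b1**.*

*(a) Almost surely $\|d_{\hat\beta_n}\|_n^2=O(\log n)$ and $\hat\sigma_n\to\sigma$. Moreover, $\hat\beta_n\to\beta^0$ on almost every path for which*
$$\frac1{\log n}\ \inf_{|\beta-\beta^0|\ge\eta}\|d_\beta\|_n^2\longrightarrow\infty\quad\text{for every }\eta>0.\tag{4}$$

*(b) If **b2** holds and $\limsup_{|y|\to\infty}|y|\,(|f(y)|-|y|)<\sigma^2/2$, then $\hat\beta_n\to\beta^0$ almost surely.*

*(c) Under **b2** and **b3**, $\hat\beta_n\to\beta^0$ almost surely and $Z_n\stackrel d\to N(0,I_{p+2})$.*

*(d) Under **b4** and **b5**, $\hat\gamma_n\to\gamma^0$ almost surely on $E$. If **b6** also holds, then for some $K$, almost surely on $E$,*
$$\hat\alpha_n-\alpha^0=O\big(n^{-1/2}(\log n)^K\big),\qquad \hat\gamma_{n,i}-\gamma_i^0=O\big(x_n^{e^*-a_i}(\log x_n)^K\big),$$
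*and $Z_n\stackrel d\to N(0,I_{p+2})$ under $\mathbb P(\cdot\mid E)$.*

The proof is given in Appendix 1. The statistic in (c) and (d) is the same, so confidence regions can be computed without knowing which of these regimes holds.

**Remark 1.** Part (c) contains the theorem of Gobbi and Mulinacci (2020). Their **a1** gives an invariant probability. Their **a3** and **a5**, read on a convex set containing $\Gamma$, give **b1**(ii) with $X$ and $H$ bounded. Identifiability, interiority and nonsingularity are implicit in their proof. Some such condition is needed, since a $\psi$ that does not depend on $\gamma$ can satisfy **a1**–**a5**. For compact $B$, part (c) is classical. The new content lies in (a), in (b), which covers null recurrent processes, and above all in (d).

**Remark 2.** Appendix 2 establishes three facts.

- The order $\log n$ in (a) is optimal. The estimator can be inconsistent when the ratio in (4) is only bounded away from zero.
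- Under **b4** and **d2**, with $\mathcal A=\mathbb R$, condition **b5** is necessary for $\gamma$ to have any consistent estimator. Under **d1** and **d3** the same is true, apart from terms whose exponent is exactly $e^*$.
- Asymptotic normality can fail in (b).

## 3 Application to two persistence functions

Gobbi and Mulinacci (2020) use the specifications
$$\psi_1(y;\gamma)=e^{-(\gamma_0+\gamma_1|y|^{2r})},\qquad \psi_2(y;\gamma)=\frac1{\gamma_0+\gamma_1|y|^{2r}},$$
with $\gamma=(\gamma_0,\gamma_1,r)$, $r>0$ and a contraction constraint. We allow all $\alpha\in\mathbb R$, $\gamma_1>0$ and $r\neq0$, with $\gamma_0\in\mathbb R$ for $\psi_1$ and $\gamma_0>0$ for $\psi_2$. At $y=0$ we put $y\psi=0$. Both models satisfy **b1**(i). When $r<0$, the persistence tends at infinity to $\rho=e^{-\gamma_0}$ or $\rho=1/\gamma_0$, respectively.

### 3.1 Recurrent regimes

Assumption **b2** holds on the whole parameter set. Indeed, suppose $f(\cdot;\beta_l)\to f$ almost everywhere, and choose $y>0$ such that convergence holds at $\pm y$, $2y$ and $4y$. Since $y\psi$ is odd, $\alpha_l\to\alpha^0$. Hence $\gamma_{0,l}+\gamma_{1,l}z^{2r_l}$ converges to its true value at $z=y,2y,4y$. The ratio of the two successive differences is $4^{r_l}$. So $r_l\to r^0$, and the other parameters follow.

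Suppose the true parameters satisfy $r>0$, or $r<0$ and $\rho<1$, or $-1/2<r<0$ and $\rho=1$. Then $|f(y)|-|y|\to-\infty$, and the drift function $e^{|y|}$ gives an invariant probability with all moments (Meyn and Tweedie, 2009, Chapter 15). We may take $H(y)=C(1+y^2)$. The $\gamma$-derivatives are nonzero multiples of $1$, $|y|^{2r}$ and $|y|^{2r}\log|y|$, times a common odd factor. So **b3** holds, and (c) applies without compactness.

This includes the FTSE100 fit of Gobbi and Mulinacci, namely $\psi_2$ with $r=0.4555$, at which $y\psi_2$ is unbounded and their assumption **a2** fails.

If $\rho=1$ and $\alpha=0$, then $|f(y)|\le|y|$, and (b) gives strong consistency for every $r<0$.

### 3.2 Divergent regimes

Let $\Gamma$ be a compact set of admissible parameters with $r<0$, having $\gamma^0$ in its interior. A sufficiently long Taylor expansion in $y^{2r}$ gives the representation in **b4**, with
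$$P_\gamma(y)=\rho y+c_1y^{1+2r}+c_2y^{1+4r}+\cdots,$$
where $c_1=-\rho\gamma_1$ for $\psi_1$ and $c_1=-\rho^2\gamma_1$ for $\psi_2$.

Suppose $1+2r^0>e^*$ and $r^0\ne-1/2$. Then **b6** holds, because the $\phi_i$ are nonzero multiples of $y$, $y^{1+2r^0}$ and $y^{1+2r^0}\log y$.

To check **b5**, note that the power $y$ survives in $P_\gamma-P_{\gamma^0}$ if $\rho\ne\rho^0$. Otherwise the power with exponent $1+2\max(r,r^0)$ survives. That exponent is zero only if $r=-1/2>r^0$. In this case $P_\gamma$ has integer exponents, so $y^{1+2r^0}$ survives as well.

Part (d) therefore gives asymptotic normality, with the following rates up to powers of $\log x_n$.

| True parameters | Regime | $\hat\gamma_0$ | $\hat\gamma_1,\ \hat r$ |
|---|---|---|---|
| $\rho=1,\ \alpha\ne0,\ -3/4<r<-1/2$ | linear trend | $n^{3/2}$ | $n^{3/2+2r}$ |
| $\rho>1,\ -1/2<r<0$ | explosive | $\rho^n$ | $\rho^{(1+2r)n}$ |

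By Remark 2, $\gamma_1$ has no consistent estimator if $r<-3/4$ in the first row, or if $r\le-1/2$ in the second.

## 4 Concluding remarks

Gaussian inference in SDAR models does not require stability. On a trending or explosive path, the expansion of $\psi$ at infinity shows whether the parameters can be estimated and at which rates, and the usual studentization remains valid.

The classification is not complete. We give no limit law in the critical zone $f(y)-y=O(1/y)$ unless **b3** holds. Nor do we give one for alternating unit roots, for superlinear growth, or at the exponent $e^*$ itself. Part (d) retains the compactness of $\Gamma$, and Gaussian errors are assumed throughout.

## 5 Appendix 1

Pathwise statements hold almost surely and for large $n$. Positive constants $C,c$ may change from line to line and may depend on the path, but not on $n$, $h$ or $\beta$. The positive exponents $\kappa,\epsilon$ are deterministic and may be decreased. We use $\max_{t\le n}|\xi_t|\le C\sqrt{\log n}$, standard martingale limit theory (Hall and Heyde, 1980), and the following facts.

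- **F1** (Wilkie, 1996; van den Dries, 1998, Chapters 3 and 7). For a definable family of functions on $\mathbb R$ there is $k$ such that each member is monotone on each piece of a partition into at most $k$ intervals or points. Near $+\infty$ and near $-\infty$, a definable function has constant sign and is $C^1$ with definable derivative.
- **F2** (van den Dries, 1998, Chapter 5). The subgraphs of a definable family cut out of any $m$ points a number of subsets bounded by a fixed polynomial in $m$.
- **F3** (Amelunxen et al., 2014). If $\Pi$ is the projection onto the cone of nondecreasing vectors in $\mathbb R^m$ and $g\sim N(0,I_m)$, then $\mathbb E|\Pi g|^2=\sum_{i\le m}1/i$.
- **F4** (Robbins and Siegmund, 1971). Let $U_t,U_t',U_t''$ be nonnegative and adapted, with $\mathbb E[U_{t+1}|\mathcal F_t]\le U_t-U_t'+U_t''$ and $\sum U_t''<\infty$. Then $U_t$ has a finite limit and $\sum U_t'<\infty$.

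### Proof of Proposition 1

We begin with deterministic, uniformly bounded classes of at most $n^K$ functions. For each member $g$ and each $\lambda$, the variable $\exp(\lambda\langle g,\xi\rangle_n-\lambda^2\sigma^2\|g\|_n^2/2)$ has mean one. By Markov's inequality and the Borel–Cantelli lemma,
$$\lambda\langle g,\xi\rangle_n\le\lambda^2\sigma^2\|g\|_n^2/2+(K+3)\log n$$
for all $g$ and all $\lambda=\pm2^j\sqrt{\log n}$ with integer $|j|\le2\log_2n$. Taking $2^{-j}$ within a factor two of $\|g\|_n+1/n$ proves (2) for such classes.

Under **b1**(ii), the functions $h$ are uniformly bounded and have an $n^{-2}$-net of polynomial size in the supremum norm. Passing to the net changes $\langle h,\xi\rangle_n$ and $\|h\|_n$ by $O(1/n)$, so (2) follows.

Assume now **b1**(i). All multiples of the functions $h$ lie in one definable family, so we may assume $\|h\|_n=1$. Call a time $t<n$ *far* if $|Y_t|\ge n^3$, and *near* otherwise. A *block* is a set $\{t,t+2,\dots,t+2l\}$.

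*Step 1: the far times form at most three blocks, along each of which $Y_t$ is monotone.*

Suppose first that $|\psi(y;\gamma^0)|\to\infty$, and let $\tau$ be the first time with $|Y_\tau|\ge n$. For $\tau\le t<n$ we have $|Y_{t+1}|\ge2|Y_t|$, and the sign of $Y_{t+1}$ is a fixed function of the sign of $Y_t$. From time $\tau+1$ on the signs have period two, which proves the claim.

Suppose next that $\psi(\cdot;\gamma^0)$ is bounded at infinity. By F1, $f'$ has finite limits $\rho_\pm$ at $\pm\infty$, so $|f(y)-f(z)|\le C(1+|y-z|)$. With $F=f\circ f$, this gives
$$|Y_{t+2}-F(Y_t)|\le C\sqrt{\log n},\qquad t+2\le n.$$
The ratio $F(y)/y$ has limits $\lambda_\pm$ at $\pm\infty$. Now $\lambda_+<0$ forces $\rho_+<0<\rho_-$, while $\lambda_-<0$ forces the reverse. So they are not both negative, and after a reflection we may assume $\lambda_+\ge0$.

Call a sign $s$ *repelling* if $sF(sy)>y+\sqrt y$ for all large $y$. If $s$ is not repelling, F1 gives the opposite inequality for all large $y$. Put $W(y)=\max\{y,-(2+|\lambda_-|)y\}$. For non-repelling $s$ and large $y$,
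$$W(F(sy))\le W(sy)+C\sqrt y.$$
When $F(sy)$ has sign $s$, this is the non-repelling inequality. Otherwise it follows from $\lambda_+\ge0$ if $s=+1$, and from the choice of $W$ if $s=-1$.

Fix a parity, and let $\tau$ be the first time of that parity at which $sY_\tau\ge n$ for a repelling $s$. At each earlier time $t$ of that parity, either $|Y_t|<n$ and $W(Y_{t+2})\le Cn$, or the last two displays give $\sqrt{W(Y_{t+2})}\le\sqrt{W(Y_t)}+C$. Hence $|Y_t|\le Cn^2$ along this parity up to and including time $\min(\tau,n)$. From $\tau$ on,
$$sY_{t+2}\ge sY_t+\sqrt n-C\sqrt{\log n}>sY_t .$$
Thus the far times of each parity form one monotone block.

*Step 2: far times.* For a block $I\subset[0,n)$, let $\xi_I=(\xi_{t+1})_{t\in I}$. Every monotone vector $v$ satisfies
$$|v^T\xi_I|\le|v|\max\{|\Pi\xi_I|,|\Pi(-\xi_I)|\}.$$
The map $|\Pi\cdot|$ is 1-Lipschitz. By F3 and Gaussian concentration, the maximum exceeds $C\sqrt{\log n}$ with probability at most $n^{-4}$, for a suitable deterministic $C$. There are at most $n^2$ blocks, so the bound holds eventually for all of them.

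By Step 1 and F1, the far times split into at most $3k$ blocks along which $h(Y_t)$ is monotone. Their contribution to $\langle h,\xi\rangle_n$ is therefore $O(\sqrt{\log n})$.

*Step 3: near times.* The conditional density of $Y_t$ given $\mathcal F_{t-1}$ is bounded. Hence, for any fixed $C$,
$$\mathbb P\big(|Y_t-Y_s|\le Cn^{-4}\text{ for some }s<t<n\big)=O(n^{-2}).\tag{5}$$
Divide $(-n^3,n^3)$ into cells of length $n^{-4}$. By (5), eventually each cell contains at most one observation.

The function $\bar h=\max(-1,\min(1,h))$ agrees with $h$ at the observations and has total variation at most $4k$. Let $g=\lfloor n\bar h(z)\rfloor/n$ on the cell with left endpoint $z$, and let $g=0$ outside $(-n^3,n^3)$. Then
$$\sum_{t\text{ near}}|h(Y_t)-g(Y_t)|\le4k+1,\qquad \|g\|_n\le4k+2 .$$
So the near times contribute $\langle g,\xi\rangle_n+O(\sqrt{\log n})$.

The function $g$ is determined by the trace of the subgraph of $h$ on the $O(n^8)$ points $(z,j/n)$, $|j|\le n$. By F2 it belongs to a deterministic class of polynomial size. The first paragraph of the proof gives $\langle g,\xi\rangle_n=O(\sqrt{\log n})$. ∎

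### Proof of Proposition 2

Let $w(y)=\max(y,0)$ under **d1** and **d2**, and $w(y)=|\rho_\pm|^{1/2}|y|$ under **d3**, where $\pm$ is the sign of $y$. Then $E=\{w(Y_t)\to\infty\}$. Put $\nu=1$ under **d2** and **d3**. When $w(y)$ is large,
$$\mathbb E\frac1{\max\{w(f(y)+\xi_1),1\}}=\frac1{w(f(y))}+O(|y|^{-3})\le\frac1{w(y)}-c|y|^{\nu-2}+O(|y|^{-3})\le\frac1{w(y)}.$$
So, for a large $y_0$, the process $1/\max\{w(Y_t),1\}$ is a supermartingale until $w(Y_t)$ drops below $y_0$. The chain reaches $\{w\ge2y_0\}$ with positive probability, and from there the drop never occurs with probability at least $1/2$. In that case $w(Y_t)$ converges in $[y_0,\infty]$. A finite limit would make $(\xi_t)$ bounded. Hence $\mathbb P(E)>0$.

*Regime **d1**.* Let $g(y)=\max(y,1)^{1-\nu}$ and $q=\max\{0,-2\nu/(1-\nu)\}<1$. For large $y$, Taylor's formula and the Gaussian tail give
$$\mathbb E g(f(y)+\xi_1)=g(y)+(1-\nu)\mu+O(y^{-\epsilon}),\qquad \operatorname{Var}g(f(y)+\xi_1)\le Cg(y)^q .$$
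Let $M_n$ be the sum of the centred increments of $g(Y_t)$ over the times $t<n$ with $Y_t\ge y_0$. On $E$,
$$g(Y_n)=(1-\nu)\mu n+M_n+O\Big(1+\sum_{t<n}\max(Y_t,1)^{-\epsilon}\Big).\tag{6}$$
Write $g_n^*=\max_{t\le n}g(Y_t)$, and choose $\delta>0$ with $(1+q)(1/2+\delta)<1$. The martingale strong law gives $M_n=O\big((n(g_n^*)^q)^{1/2+\delta}\big)$. Then (6) yields first $g_n^*=O(n)$, next $M_n=O(n^{1-\kappa})$, and then $g(Y_n)\sim(1-\nu)\mu n$. The last term of (6) is consequently $O(n^{1-\kappa})$. This proves the expansion, and (3) holds with deterministic $\tilde Y_{m,t}$.

*Regimes **d2** and **d3**.* Fix $1<\rho'<\rho$. On $E$, for large $t$, we have $w(Y_{t+1})\ge\rho'w(Y_t)-C|\xi_{t+1}|$. Therefore
$$w(Y_{t+l})\ge(\rho')^l\Big(w(Y_t)-C\sum_{i\ge1}(\rho')^{-i}|\xi_{t+i}|\Big).$$
By Fatou's lemma the series has a finite lower limit in $t$. So the bracket is positive for arbitrarily large $t$, and $|Y_t|\ge c(\rho')^t$ eventually.

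Let $T(y)=\rho y$ under **d2** and $T(y)=\rho_\pm y$ under **d3**. We obtain $Y_{t+1}=T(Y_t)(1+O(\rho^{-\kappa t}))$. Since $T$ is positively homogeneous, multiplying these factors gives the stated limits. It also gives (3), with $\tilde Y_{m,t}=T^{t-m}(Y_m)$. ∎

### Proof of Theorem 1

**Part (a).** We have
$$Q_n(\beta)-Q_n(\beta^0)=\|d_\beta\|_n^2-2\langle d_\beta,\xi\rangle_n.\tag{7}$$
At $\hat\beta_n$ the left side is at most $1/n$, so (2) gives $\|d_{\hat\beta_n}\|_n^2=O(\log n)$. This proves consistency under (4). It also gives $n\hat\sigma_n^2=\sum\xi_t^2+O(\log n)$. Hence $\hat\sigma_n\to\sigma$, and the last coordinate of $Z_n$ equals
$$\frac1{\sigma^2\sqrt{2n}}\sum_{t=1}^n(\xi_t^2-\sigma^2)+o_{\mathbb P}(1).\tag{8}$$

**Part (b).** For a fixed $y_0>0$, let $N_t=1+\#\{s\le t:|Y_s|\le y_0\}$. We first show that **b2** and $N_n/\log n\to\infty$ imply (4).

Fix $\eta>0$. There is $\delta>0$ such that $\{y:|y|\le1/\delta,\ |d_\beta(y)|\ge\delta\}$ has measure at least $\delta$ whenever $|\beta-\beta^0|\ge\eta$. Otherwise a sequence of such $d_\beta$ would tend to zero locally in measure, hence almost everywhere along a subsequence, contrary to **b2**.

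It follows that there are finitely many sets of positive measure such that every such $\beta$ has $|d_\beta|\ge\delta/2$ on one of them. Under **b1**(i), take the cells of a fine grid and use F1. Under **b1**(ii), use a finite $\delta/2$-net in the supremum norm.

From $[-y_0,y_0]$, each of these sets is entered in one step with probability bounded below. Lévy's conditional Borel–Cantelli lemma gives $\inf_{|\beta-\beta^0|\ge\eta}\|d_\beta\|_n^2\ge cN_{n-2}$, which proves (4).

It remains to bound $N_n$. Choose $0<b<\sigma^2/2$ with $|f(y)|\le|y|+b/|y|$ for large $|y|$. Let $0<q<1-2b/\sigma^2$ and $V(y)=(1+y^2)^{q/2}$. Since $\mathbb EV(z+\xi_1)$ increases with $|z|$, Taylor's formula gives
$$\mathbb EV(f(y)+\xi_1)\le V(y)+q\big(b-(1-q)\sigma^2/2+o(1)\big)|y|^{q-2}.$$
For a suitable $y_0$, the left side is thus everywhere at most $V(y)-cV(y)^{1-2/q}+C\mathbf 1_{\{|y|\le y_0\}}$.

Apply F4 to $U_t=V(Y_t)/N_{t-1}^2$, noting that $\sum_t\mathbf 1_{\{|Y_t|\le y_0\}}N_t^{-2}<\infty$. We obtain $V(Y_t)\le CN_t^2$ and $\sum V(Y_t)^{1-2/q}N_t^{-2}<\infty$. Hence $\sum N_t^{-4/q}<\infty$, and by monotonicity $N_n/n^{q/4}\to\infty$. This proves (b).

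The remaining parts use two lemmas. Put
$$G_n=\sum_{t<n}X(Y_t)X(Y_t)^T,\qquad z_n=G_n^{-1/2}\sum_{t<n}X(Y_t)\xi_{t+1},$$
$$u(\beta)=G_n^{1/2}(\beta-\beta^0),\qquad r_\beta=d_\beta-X^T(\beta-\beta^0).$$

**Lemma 1.** *Let $\beta^0$ be interior. Consider a path on which eventually $\lambda_{\min}(G_n)\ge n^\kappa$, and $\|r_\beta\|_n\le n^{-\kappa}|u(\beta)|$ both at $\hat\beta_n$ and on the ellipsoid $|u(\beta)|\le\log n$. Then $|u(\hat\beta_n)|=O(\sqrt{\log n})$ and $u(\hat\beta_n)-z_n\to0$.*

*Proof.* Since $|u(\beta)|\le\|d_\beta\|_n+\|r_\beta\|_n$, part (a) gives the first claim. Applying (2) to $v^TX$ with $|G_n^{1/2}v|=1$ gives $|z_n|=O(\sqrt{\log n})$. The ellipsoid eventually lies in $B$. On it, (7) and (2) give, uniformly,
$$Q_n(\beta)-Q_n(\beta^0)=|u(\beta)-z_n|^2-|z_n|^2+o(1).$$
Compare $\hat\beta_n$ with the point at which $u(\beta)=z_n$. ∎

**Lemma 2** (cf. Mathias, 1997). *If $A_n,B_n$ are positive definite matrices of fixed size and $B_n^{-1/2}A_nB_n^{-1/2}\to I$, then $O_n=A_n^{1/2}B_n^{-1/2}\to I$.*

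*Proof.* Since $O_n^TO_n\to I$, we have $O_n-(O_n^T)^{-1}\to0$. Let $v,w$ be unit eigenvectors of $A_n,B_n$, with eigenvalues $a,b$. Then
$$|v^T(O_n-I)w|=|\sqrt{a/b}-1|\,|v^Tw|\le|\sqrt{a/b}-\sqrt{b/a}|\,|v^Tw|=|v^T(O_n-(O_n^T)^{-1})w|.$$
Square and sum over two orthonormal eigenbases. ∎

**Part (c).** The transition density is everywhere positive. So $\pi$ is ergodic and equivalent to Lebesgue measure, and the ergodic theorem holds from $Y_0=0$. In particular $N_n\ge cn$, and the first half of the proof of (b) gives consistency.

Both $G_n/n$ and $\hat G_n/n$ converge to the positive definite matrix $\int XX^Td\pi$. Also
$$\|r_\beta\|_n\le\|H\|_n|\beta-\beta^0|^2\le C|\beta-\beta^0|\,|u(\beta)|.$$
With consistency and (a), this places $\hat\beta_n$ in the ellipsoid of Lemma 1. On that ellipsoid $|\beta-\beta^0|\le Cn^{-1/2}\log n$, so the lemma applies.

The martingale central limit theorem applies to $(X(Y_{t-1})\xi_t,\ \xi_t^2-\sigma^2)$, with the Lindeberg condition following from the ergodic theorem. The two components are uncorrelated because $\mathbb E\xi_t^3=0$. Together with (8), this proves (c).

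**Part (d).** We work on $E$. The symbol $L_n$ denotes a deterministic power of $\log x_n$, which may change from line to line. By Proposition 2, only finitely many $Y_t$ lie outside $\mathbb T$. Summing over the others,
$$\sum_tY_t^{-2}<\infty,\qquad \sum_{t<n}|Y_t|^{2a}\le Cx_n^{2(a-e^*)}\quad\text{for each }a>e^*.\tag{9}$$

Let $D=y\,d/dy$ and $M=\max(2J+1,2p+2)$, and let $A\ge1$ bound all $|e_j(\gamma)|$. We consider functions on the open half-line, or the two open half-lines, containing $\mathbb T$. Such a function $\phi$ has *type* $(\lambda_1,\dots,\lambda_M)\in[-A,A]^M$ if $\prod_l(D-\lambda_l)\phi=0$. Put
$$|\phi|_x=\sum_{l<M}|D^l\phi(x)|,$$
adding the same sum at $-x$ under **d3**. The next lemma is an elementary inequality of Turán type (compare Nazarov, 1994). Its constants remain bounded when exponents coalesce.

**Lemma 3.** *The following hold uniformly over all types.*

1. *For $x\ge2$, $|\phi|_x\ge c\,x^{\min\lambda_l}(\log x)^{-M}|\phi|_1$.*
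2. *If $\Lambda$ is a product of at most $M$ factors $D-\lambda$ with $|\lambda|\le A$, then $|\Lambda\phi|_x\le C|\phi|_x$.*
3. *On $E$, for large $n$, $\sum_{n/2\le t<n}\phi(Y_t)^2\ge c\,x_n^{-2e^*}|\phi|_{x_n}^2$.*

*Proof.* In the variable $s=\log|y|$, the vector $(D^l\phi)_{l<M}$ solves a linear system with a bounded companion matrix $\mathsf C$, whose eigenvalues are the $\lambda_l$. Schur triangularization gives $\|e^{-s\mathsf C}\|\le C(1+s)^{M-1}e^{-s\min\lambda_l}$, which proves 1. The differential equation expresses higher derivatives through the first $M$, which proves 2.

For 3, the functions $\phi(x_n\cdot)/|\phi|_{x_n}$ lie in the set of functions of some type with $|\cdot|_1=1$. This set is compact for locally uniform convergence. Each member is nonzero on some half-line, and by Rolle's theorem it has at most $M-1$ zeros there.

Under **d1**, Proposition 2 shows that $n^{-1}$ times the normalized sum converges, uniformly on this set, to the integral over $\tau\in[1/2,1]$ of the squared function at $((1-\nu)\mu\tau)^{1/(1-\nu)}$. This integral is bounded below by compactness, and $x_n^{-2e^*}=n$.

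Under **d2** and **d3**, the last $2M$ values of $Y_t/x_n$ converge, along even and along odd $n$, to distinct nonzero points. At least $M$ of them lie on each half-line concerned. Compactness again gives the bound. ∎

*Step 1: global separation.* Put $\phi_\beta=\alpha-\alpha^0+P_\gamma-P_{\gamma^0}$. We claim that, for some $b>e^*$ and all $\beta\in B$,
$$|\phi_\beta|_x\ge c\,x^b(\log x)^{-M}|\gamma-\gamma^0|,\qquad x\ge2.\tag{10}$$
By compactness it is enough to prove this for $\gamma$ near a fixed $\gamma^*\in\Gamma$.

If $\gamma^*\ne\gamma^0$, choose $b$ strictly between $e^*$ and the exponent supplied by **b5**. If $\gamma^*=\gamma^0$, choose $b\in(e^*,\min a_i)$. In both cases take $b$ different from all $e_j(\gamma^*)$ and $e_j(\gamma^0)$. Define
$$\Lambda_\gamma=D\prod_{j:\,e_j(\gamma^*)<b}(D-e_j(\gamma))\prod_{j:\,e_j(\gamma^0)<b}(D-e_j(\gamma^0)).$$
For $\gamma$ near $\gamma^*$, the function $\Lambda_\gamma\phi_\beta$ does not depend on $\alpha$ and contains only exponents larger than $b$. Parts 2 and 1 of Lemma 3 give
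$$|\phi_\beta|_x\ge c\,x^b(\log x)^{-M}|\Lambda_\gamma\phi_\beta|_1 .$$
The last factor is continuous in $\gamma$. If $\gamma^*\ne\gamma^0$, it is positive at $\gamma^*$, because $\Lambda_{\gamma^*}$ multiplies the term supplied by **b5** by a nonzero number. This proves (10) near such a point.

Now let $\gamma^*=\gamma^0$ and $\Delta=\gamma-\gamma^0$. Let $P^>_\gamma$ be the sum of the terms with $e_j(\gamma^0)>b$. Then
$$|\Lambda_\gamma\phi_\beta|_1=\big|\Lambda_{\gamma^0}\big(\Delta^T\nabla_\gamma P^>_{\gamma^0}\big)\big|_1+o(|\Delta|).$$
For $\Delta\ne0$, let $a=\max\{a_i:\Delta_i\ne0\}$. By **b6**, the component of $\Delta^T\nabla_\gamma P^>_{\gamma^0}$ along $|y|^a$ and $|y|^a\log|y|$ is $\sum_{a_i=a}\Delta_i\phi_i$, and it is not constant.

On this component every factor $D-\lambda$ with $\lambda\ne a$ is injective. If $a=0$, we are in regime **d1**, where $D$ annihilates only the constants. So $\Lambda_{\gamma^0}$ does not annihilate the component. The leading term above is therefore a norm in $\Delta$, and (10) follows.

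By (10), Lemma 3(3) and (9),
$$\|d_\beta\|_n\ge L_n^{-1}x_n^{b-e^*}|\gamma-\gamma^0|-C.$$
Part (a) now gives $|\hat\gamma_n-\gamma^0|\le x_n^{-\kappa}$.

Assumption **b6** was used only at $\gamma^*=\gamma^0$. Without it, the same bound holds on each set $|\gamma-\gamma^0|\ge\eta$, with constants depending on $\eta$. This proves the first assertion of (d).

*Step 2: the information matrix.* Put $a_0=0$, $\phi_0=1$ and $s_i=x_n^{a_i-e^*}$. For $v\in\mathbb R^{p+1}$, let $\phi=\sum_{i=0}^pv_i\phi_i$. Fix a value $a$ among the $a_i$, and apply $\prod(D-a')^2$, where $a'$ runs over the other distinct values. This operator annihilates the other components of $\phi$ and is injective on the component with exponent $a$. By linear independence and parts 1 and 2 of Lemma 3,
$$|\phi|_{x_n}\ge L_n^{-1}x_n^a\sum_{a_i=a}|v_i| .$$
For $i\ge1$ we have $X_i=\phi_i+O(|y|^{a_i-\epsilon})$ on $\mathbb T$, where we take $a_i-\epsilon>e^*$. By (9) these errors are negligible, and Lemma 3(3) gives
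$$\|v^TX\|_n\ge L_n^{-1}\sum_{i=0}^ps_i|v_i|.$$

Under **d1**, $s_0=\sqrt n$. Under **d2** and **d3**, we improve the bound on $v_0$ by using the first half of the sample:
$$\|v^TX\|_n\ge\lfloor n/2\rfloor^{1/2}|v_0|-L_n\sum_{i\ge1}s_i^{1/2}|v_i| .$$
The subtracted term is $o(\|v^TX\|_n)$, uniformly in $v$. In all regimes we therefore have deterministic weights $\omega_i$ with
$$|v_i|\le\omega_i|G_n^{1/2}v|,\qquad \omega_0=n^{-1/2}(\log n)^K,\qquad \omega_i=L_n/s_i\quad(i\ge1).\tag{11}$$
In particular $\lambda_{\min}(G_n)\ge n^\kappa$. By duality, $|G_n^{-1/2}w|\le\sum_i\omega_i|w_i|$ for every $w$.

*Step 3: linearization.* Decrease the exponent $\kappa$ of Step 1 so that $\kappa<\min_{i\ge1}(a_i-e^*)$. The region $|\gamma-\gamma^0|\le x_n^{-\kappa}$ contains $\hat\beta_n$. By (11) it also contains the ellipsoid of Lemma 1.

In this region $|y|^{e_j(\gamma)}\le C|y|^{e_j(\gamma^0)}$ for $1\le|y|\le Cx_n$. Only terms with $e_j(\gamma^0)\le a_i$ depend on $\gamma_i$. So, for such $y\in\mathbb T$,
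$$|\partial_{\gamma_i}f(y;\beta)-X_i(y)|\le L_nx_n^{-\kappa}|y|^{a_i}+C/|y| .$$
The finitely many observations outside $\mathbb T$ contribute $O(1)$. Hence (9) gives $\|\partial_{\gamma_i}f(\cdot;\beta)-X_i\|_n\le L_nx_n^{-\kappa}s_i$. The $\alpha$-derivative is constant, so by (11)
$$\|v^T(\nabla_\beta f(\cdot;\beta)-X)\|_n\le L_nx_n^{-\kappa}|G_n^{1/2}v|\quad\text{for all }v.\tag{12}$$

Integrating (12) along the segment from $\beta^0$ to $\beta$ verifies the hypothesis of Lemma 1. That lemma and (11) give the stated rates. Inequality (12) also gives $G_n^{-1/2}\hat G_nG_n^{-1/2}\to I$. By Lemmas 1 and 2,
$$\hat G_n^{1/2}(\hat\beta_n-\beta^0)=(I+o(1))(z_n+o(1)).\tag{13}$$

*Step 4: the score.* Let $m=\lfloor\sqrt n\rfloor$. In each regime $x_m\le x_n^{1/2}$, and $L_nx_m^{-\kappa}\to0$ for every $\kappa>0$. Set $\phi_i=0$ outside $\mathbb T$ for $i\ge1$, and define the $\mathcal F_m$-measurable vectors
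$$\tilde X_t=\mathbf 1_{\{t\ge m\}}\big(1,\phi_1(\tilde Y_{m,t}),\dots,\phi_p(\tilde Y_{m,t})\big)^T.$$
Put $\delta_t=X(Y_t)-\tilde X_t$. Then $\sum_{t<n}\delta_{t,0}^2=m$. For $i\ge1$, (9) bounds the sum of $\delta_{t,i}^2$ over $t<m$ by $L_ns_i$. For $m\le t<n$, (3) gives $|\delta_{t,i}|\le L_nx_m^{-\kappa}|Y_t|^{a_i}$. Hence
$$\omega_i^2\sum_{t<n}\delta_{t,i}^2\longrightarrow0,\qquad i=0,\dots,p.\tag{14}$$
With $\tilde G_n=\sum_{t<n}\tilde X_t\tilde X_t^T$, it follows that $G_n^{-1/2}\tilde G_nG_n^{-1/2}\to I$.

For fixed $n$, $\delta_t$ is $\mathcal F_t$-measurable. So $S=\omega_i\sum_{t<n}\delta_{t,i}\xi_{t+1}$ is a martingale transform, and by stopping,
$$\mathbb P\big(|S|>\eta,\ \langle S\rangle\le\eta^3\big)\le\eta,$$
where $\langle S\rangle$ is its predictable variation. By (14), $S\to0$ in probability on $E$. With Lemma 2, we obtain on $E$
$$z_n=(I+o(1))\tilde z_n+o_{\mathbb P}(1),\qquad \tilde z_n=\tilde G_n^{-1/2}\sum_{m\le t<n}\tilde X_t\xi_{t+1}.\tag{15}$$

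Condition on $\mathcal F_m$, on the event that $\tilde G_n$ is invertible. Then $\tilde z_n$ is exactly $N(0,\sigma^2I_{p+1})$. It is independent of $\sum_{m<t\le n}\xi_t^2-|\tilde z_n|^2$, which has law $\sigma^2\chi^2_{n-m-p-1}$. Since $m=o(n)$, the standardized version of this variable differs from (8) by $o_{\mathbb P}(1)$.

Finally, there are events $E_n\in\mathcal F_m$ with $\mathbb P(E\triangle E_n)\to0$. As $\tilde G_n$ is eventually invertible on $E$, we may take it to be invertible on $E_n$. Hence $\tilde z_n/\sigma$ and (8) converge jointly to $N(0,I_{p+2})$ under $\mathbb P(\cdot\mid E)$. Equations (13) and (15) complete the proof. ∎

## 6 Appendix 2

We prove the three assertions of Remark 2.

**The order $\log n$.** Take $\sigma=1$, $\mathcal A=\{1\}$, $\Gamma=(-2,1)$, $\gamma^0=-1$, and
$$y\psi(y;\gamma)=y+\mathbf 1_{\{y\ge2\}}\big[(1+\gamma)y^{-1/2}+\zeta(y;\gamma)\big],\qquad \zeta(y;\gamma)=\max\{0,\ y-y^7|\gamma-1/y|\}.$$
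Then **b1**(i) holds, and $Y_t\sim t$ is a random walk with drift. Let $h(y)=\mathbf 1_{\{y\ge2\}}y^{-1/2}$. We have $\|h\|_n^2\sim\log n$ and $\langle h,\xi\rangle_n=o(\log n)$. For $y\ge2$, the function $\zeta$ is nonnegative and vanishes when $\gamma\le0$. Therefore
$$\|d_\beta\|_n^2\ge(\gamma-\gamma^0)^2\|h\|_n^2,$$
and the ratio in (4) is bounded away from zero. For $\gamma\le0$, (7) gives $Q_n(\beta)-Q_n(\beta^0)\ge-o(\log n)$.

Let $t\in[n/2,n)$ maximize $\xi_{t+1}$, so that $\xi_{t+1}\sim\sqrt{2\log n}$. As $\gamma$ runs over $[Y_t^{-1},Y_t^{-1}+Y_t^{-6}]$, the value $\zeta(Y_t;\gamma)$ covers $[0,Y_t]$. Choose $\gamma$ in this interval so that the residual at time $t+1$ vanishes. The support of $\zeta(\cdot;\gamma)$ in $[2,\infty)$ has diameter $O(n^{-4})$, so by (5) it contains no other observation. For this $\gamma$,
$$Q_n(\beta)-Q_n(\beta^0)=(1-2+o(1))\log n .$$
Thus almost surely $\hat\gamma_n>0$ for all large $n$, although $\gamma^0=-1$. Moreover $\|d_{\hat\beta_n}\|_n^2\ge(1+o(1))\log n$.

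Proposition 3.1 of Jacob (2010) asserts strong consistency, for bounded parameter sets and under Lipschitz and variance conditions, as soon as the infimum in (4) diverges at any rate. Our example is Lipschitz in $\gamma$ for each $y$. It meets the variance condition because $\sigma$ is constant and $|d_\beta|\ge|\gamma-\gamma^0|h$. So that assertion cannot hold in the stated generality, and a rate such as (4) is required.

**Necessity of b5.** Assume **b4** with $\mathcal A=\mathbb R$, and suppose that **b5** fails at $\gamma$. Under **d1** and **d3**, suppose also that the exponent $e^*$ does not occur in $P_\gamma-P_{\gamma^0}$. Choose $\alpha$ to cancel the constant term. Then $d_\beta(y)=O(|y|^{e^*-\epsilon})$ on $\mathbb T$, so $\sum_td_\beta(Y_t)^2<\infty$ on $E$.

The likelihood ratio
$$\exp\big\{(2\langle d_\beta,\xi\rangle_n-\|d_\beta\|_n^2)/(2\sigma^2)\big\}$$
therefore has a positive limit on $E$. Hence $\mathbb P(\cdot\mid E)$ is absolutely continuous with respect to the law with parameter $(\beta,\sigma)$. An estimator that converges in probability to $\gamma$ under that law also converges to $\gamma\ne\gamma^0$ under $\mathbb P(\cdot\mid E)$. This is the obstruction found by Wu (1981) for fixed designs.

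**Failure of normality in (b).** Take $\psi\equiv\gamma$, $B=\mathbb R^2$ and $\beta^0=(0,1)$. The assumptions of (b) hold. The squared length of the first two coordinates of $Z_n$ is asymptotically twice the statistic $\Phi_1$ of Dickey and Fuller (1981), and its limit law is not $\chi^2_2$.
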